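# A short proof of the McCormick relaxation theorem for parametric ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract** Scott, Stuber and Barton used generalized McCormick relaxations to construct an auxiliary system whose solutions are convex and concave relaxations of the solution of a factorable parametric ODE. This article gives a short, self-contained proof of their theorem under its original hypotheses. These are continuous interval bounds on the states, absence of domain violations, and continuity and Lipschitz conditions on the univariate rules. The relaxations tighten under partitioning if the state bounds and univariate relaxations do. They converge uniformly on nested parameter intervals if the state bounds do, and they are exact at a point if the state bounds are. The proof rests on one formula, which expresses every McCormick rule as an intersection of images of an interval under convex relations. Validity, convexity and monotonicity are read off from this formula, and a single fixed point argument carries them to the ODE and also yields convergence.

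**Keywords** Convex relaxations · Global optimization · Parametric ODEs

**Mathematics Subject Classification** 49M20 · 90C26

## 1 Introduction

Spatial branch-and-bound algorithms need convex and concave relaxations that improve as the search space is subdivided [2]. For a function given by a formula, McCormick's rules supply them [3]. The solution of a parametric ODE usually has no such formula. Scott, Stuber and Barton [10] addressed this by applying the rules to the right-hand side and integrating the result. Their main result [10, Corollary 2 and Theorems 14–16] is that, given suitable state bounds and univariate rules, this produces relaxations of the solution that are partition monotonic, partition convergent and degenerate perfect.

The original proof is long. Validity and convexity of the rules are taken from [3]. Monotonicity requires an extensive case analysis of signs and of the mid function [10, Lemma 5]. The Lipschitz property is obtained by showing that certain sets of arguments are compact and connected [10, Lemmas 8, 9 and 11]. Finally, three separate results of Scott, Chachuat and Barton [9] transfer the relaxation, monotonicity and convergence properties to the ODE solution.

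Later work clarified parts of this argument. Scott [7] organized the rules around two properties, inclusion monotonicity and coherent concavity, which are verified for each operation. Ye and Scott [13] extended this calculus to empty arguments. Closest to the present article is the work of Tsoukalas and Mitsos [12], who wrote the composition rule as a convex minimization over an interval and related it to the auxiliary variable method. Their product rule is tighter than McCormick's, so it defines a different auxiliary system. The ODE relaxations in [8,11] also use different systems.

Here the theorem of [10] is proved for exactly the system defined there. Section 3 shows that every rule, including the final truncation to interval bounds, has the form

$$W\longmapsto \bigcap_j\{w:\ (\xi,w)\in K_j\ \text{ for some }\xi\in W\},$$

where each $K_j$ is a convex set containing the graph of the operation. Projections and intersections preserve convexity and inclusion. Hence the separate verifications of validity, convexity and monotonicity reduce to one observation, and the case analysis disappears. In Sect. 4, the auxiliary systems for a whole sequence of intervals are solved as one fixed point problem. Partition convergence is then the continuity of the fixed point and needs no perturbation theorem.

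Several ingredients are borrowed. Treating the bounds as arguments is the central idea of [10], and propagating relaxations through Picard iterates is the method of [9]. The minimization form of the composition rule is from [12], the calculus of convex sets is classical [5], and the weighted norm is Bielecki's [1]. Beyond elementary analysis, the only result used without proof is the contraction principle.

## 2 Preliminaries

An *interval* is a nonempty compact box $V=[v^L,v^U]\subset\mathbb R^n$. It is identified with its endpoints when continuity is discussed. Let $\operatorname{mid}$ denote the componentwise median of three vectors, and put $\pi_V(z)=\operatorname{mid}(v^L,v^U,z)$. This map is jointly continuous in $(V,z)$ and nonexpansive in $z$, and

$$[\pi_V(a),\pi_V(b)]=[a,b]\cap V\qquad\text{whenever }[a,b]\cap V\ne\emptyset. \tag{1}$$

**Definition 1** (Relaxation) Let $Q$ be convex and $g:Q\to\mathbb R^n$. An interval-valued map $W=[w^c,w^C]$ *relaxes* $g$ on $Q$ if the set $\{(p,w):p\in Q,\ w\in W(p)\}$ is convex and contains the graph of $g$.

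Equivalently, $w^c\le g\le w^C$, where the components of $w^c$ are convex and those of $w^C$ are concave. This is the usual notion of convex and concave relaxations.

The *contraction principle* states that if $T$ maps a nonempty complete metric space into itself with Lipschitz constant less than one, then $T$ has a unique fixed point, and its iterates converge to that point from any start [6, Theorem 9.23 and its proof].

## 3 Generalized McCormick relaxations

The three definitions below restate the construction in [10, Definitions 7–9 and 15].

**Definition 2** (Operation) An *operation* $\varphi:B\to\mathbb R$ is the sum or the product on $B=\mathbb R^2$, or a univariate intrinsic function on a set $B\subset\mathbb R$. It comes with an interval $H(V)$ for each interval $V\subset B$, such that

$$H(\{\xi\})=\{\varphi(\xi)\},\qquad H(V')\subset H(V)\ \text{ if }V'\subset V.$$

For sums and products, $H(V)$ is the exact range. A univariate intrinsic function also comes with a convex $e_V$ and a concave $E_V$ satisfying $e_V\le\varphi\le E_V$ on $V$, a minimizer $z_V^{\min}$ of $e_V$, and a maximizer $z_V^{\max}$ of $E_V$.

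In particular, $\varphi(\xi)\in H(V)$ for all $\xi\in V$, as usual in interval analysis [4].

An interval $V\subset\mathbb R^2$ has four labeled corners, which may coincide. Call $(v_1^L,v_2^L)$ and $(v_1^U,v_2^U)$ *positive* and the other two *negative*.

**Definition 3** (McCormick rules) For an interval $V\subset B$ and points $a,b\in V$, not necessarily ordered, define $\bar a$ and $\bar b$ as follows.

(a) For the sum, $\bar a=a_1+a_2$ and $\bar b=b_1+b_2$.

(b) For the product, with $r$ ranging over the corners of $V$,

$$\begin{aligned}\bar a&=\max_{r\text{ positive}}\big[\min(r_2a_1,r_2b_1)+\min(r_1a_2,r_1b_2)-r_1r_2\big],\\ \bar b&=\min_{r\text{ negative}}\big[\max(r_2a_1,r_2b_1)+\max(r_1a_2,r_1b_2)-r_1r_2\big].\end{aligned}$$

(c) For a univariate function, $\bar a=e_V(\operatorname{mid}(a,b,z_V^{\min}))$ and $\bar b=E_V(\operatorname{mid}(a,b,z_V^{\max}))$.

In each case, set $M_\varphi(V,a,b)=(\pi_{H(V)}(\bar a),\pi_{H(V)}(\bar b))$.

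**Definition 4** (Factorable function, generalized relaxation) A function $g$ of $n$ variables is *factorable* if it is given by a finite list of factors as follows. The first $n$ factors are the variables, each later factor is an operation applied to earlier ones, and each component of $g$ is a factor.

Given an interval $V\subset\mathbb R^n$ and $a,b\in V$, attach to each factor a triple $(V_k,a_k,b_k)$. For $k\le n$, these are the components of $(V,a,b)$. For $k>n$, they are obtained by applying $H$ and $M_\varphi$ to the triples of the operands. The interval $V$ is *admissible* for $g$ if every operand interval lies in the domain of its operation. In that case, $M_g(V,a,b)$ denotes the pair of vectors formed by the $a_k$ and the $b_k$ of the components of $g$.

Always $a_k,b_k\in V_k$. Shrinking $V$ shrinks every $V_k$, so subintervals of admissible intervals are admissible. For an interval $W=[a,b]\subset V$, write $M_g(V,W)$ for the interval whose endpoints are $M_g(V,a,b)$. Lemma 1 will show that these endpoints are ordered.

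### 3.1 Assumptions on the univariate functions

The next three assumptions concern each univariate intrinsic function in a factorization. They are Assumptions 7–8, 9–10 and 5 of [10], respectively, and each is invoked explicitly where needed.

**Assumption 1** The map $(V,a,b)\mapsto(H(V),\bar a,\bar b)$ is continuous.

**Assumption 2** For every interval $\beta\subset B$, this map is Lipschitz on the set of arguments with $V\subset\beta$.

**Assumption 3** If $V'\subset V$, then $e_{V'}\ge e_V$ and $E_{V'}\le E_V$ on $V'$.

### 3.2 Properties of the relaxations

For a relation $K\subset V\times\mathbb R$, let $K[W]=\{w:(\xi,w)\in K\text{ for some }\xi\in W\}$.

**Lemma 1** *For each operation $\varphi$ there are finitely many convex sets $K_j(V)\subset V\times\mathbb R$, each containing the graph of $\varphi$ on $V$, such that for all intervals $W\subset V\subset B$,*

$$M_\varphi(V,W)=\bigcap_j K_j(V)[W]. \tag{2}$$

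*Under Assumption 3, $V'\subset V$ implies $K_j(V')\subset K_j(V)$.*

*Proof* Let $K_0(V)=V\times H(V)$, and put $A_r(\xi)=r_2\xi_1+r_1\xi_2-r_1r_2$. Each remaining set consists of the points $(\xi,w)\in V\times\mathbb R$ satisfying one of the following conditions:

- for the sum, $w=\xi_1+\xi_2$;
- for the product, $w\ge A_r(\xi)$ for a given positive corner $r$, or $w\le A_r(\xi)$ for a given negative corner $r$;
- for a univariate function, $w\ge e_V(\xi)$, or $w\le E_V(\xi)$.

These sets are convex. Containment of the graph and monotonicity in $V$ are immediate from the definitions and Assumption 3, except for the product. There, the identity $\xi_1\xi_2-A_r(\xi)=(\xi_1-r_1)(\xi_2-r_2)$ turns the condition into

$$\pm(\xi_1\xi_2-w)\le|\xi_1-r_1|\,|\xi_2-r_2|,$$

with the sign of the corner. The right side is nonnegative, so the graph is contained. For $\xi\in V'\subset V$, the right side does not increase when $r$ is replaced by the corresponding corner of $V'$. This gives monotonicity.

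To prove (2), let $W=[a,b]$. The image of $W$ under the relation $w\ge\psi(\xi)$ is $[\min_W\psi,\infty)$, provided the minimum exists. For $\psi=A_r$, the minimum is the first bracket in Definition 3(b). For $\psi=e_V$, it is attained at $\operatorname{mid}(a,b,z_V^{\min})$, because a convex function is nonincreasing to the left of a minimizer and nondecreasing to its right. The upper inequalities are symmetric, and the image of $W$ under the sum is $[a_1+a_2,b_1+b_2]$. In every case, therefore,

$$\bigcap_{j\ge1}K_j(V)[W]=[\bar a,\bar b],\qquad K_0(V)[W]=H(V).$$

Both sets contain $\varphi(a)$, so (1) gives (2). □

*Remark 1* In (2), each relation may use its own point $\xi\in W$. This is what reproduces McCormick's rule exactly. Intersecting the relations first gives a tighter rule of the kind studied in [12]. For the product with $V=[-1,1]\times[-1,2]$ and $W=[-\frac12,\frac12]\times\{0\}$, the two lower endpoints are $-\frac32$ and $-\frac43$, respectively.

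**Proposition 1** *Let $V$ be admissible for $g$.*

(a) *If $W(\cdot)$ relaxes $h$ on $Q$ and has values contained in $V$, then $M_g(V,W(\cdot))$ relaxes $g\circ h$ on $Q$.*

(b) *Under Assumption 3, $M_g(V',W')\subset M_g(V,W)$ for all intervals with $W'\subset V'\subset V$ and $W'\subset W\subset V$.*

(c) *If $V=\{\xi\}$, then $M_g(V,\xi,\xi)=(g(\xi),g(\xi))$.*

*Proof* By induction on the factors, it suffices to treat one operation $\varphi$. For (a), the graph of $p\mapsto K_j(V)[W(p)]$ is a projection of the convex set

$$\{(p,\xi,w):\ p\in Q,\ \xi\in W(p),\ (\xi,w)\in K_j(V)\},$$

which contains each point $(p,h(p),\varphi(h(p)))$. That graph is thus convex and contains the graph of $\varphi\circ h$. By (2), intersecting over $j$ proves (a). Part (b) holds because the right side of (2) is monotone in $W$ and in each $K_j$. Part (c) holds because $H(\{\xi\})=\{\varphi(\xi)\}$. □

**Proposition 2** *Under Assumption 1, $M_g$ is continuous. Suppose that Assumption 2 also holds, and let $V(\tau)$ be an admissible interval depending continuously on $\tau$ in a compact connected set $J$. Then $M_g$ is Lipschitz on the set of all $(V,a,b)$ with $a,b\in V\subset V(\tau)$ for some $\tau\in J$.*

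*Proof* Apart from the maps in Assumption 1, the rules use only polynomials, min, max and mid. These are Lipschitz on bounded sets. Thus $M_g$ and every $V_k$ are compositions of continuous maps.

The set $\beta_k=\bigcup_\tau V_k(\tau)$ is a compact interval, being the image of $J\times[0,1]$ under $(\tau,\theta)\mapsto(1-\theta)v_k^L(\tau)+\theta v_k^U(\tau)$. By admissibility, it lies in the domain of any univariate function applied to factor $k$. For the stated arguments, $V_k\subset\beta_k$ for all $k$. Hence each rule is evaluated only on a set where it is Lipschitz, and the composition is Lipschitz. □

## 4 Relaxations of the solutions of ODEs

Let $I=[t_0,t_f]$, let $P\subset\mathbb R^{n_p}$ be an interval, and let $f$ and $x_0$ be factorable. For each $p\in P$, let $x(\cdot,p):I\to\mathbb R^{n_x}$ solve

$$\dot x(t,p)=f(t,p,x(t,p)),\qquad x(t_0,p)=x_0(p).$$

### 4.1 The auxiliary system

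*State bounds* on an interval $Q\subset P$ are a continuous interval-valued map $Y$ on $I$ such that $x(t,p)\in Y(t)$ for all $(t,p)\in I\times Q$. The next assumption collects what is needed from Assumptions 1, 6 and 16 of [10].

**Assumption 4** State bounds $X$ on $P$ are given. The interval $P$ is admissible for $x_0$, and $\{t\}\times P\times X(t)$ is admissible for $f$ for every $t\in I$.

**Definition 5** (Node, auxiliary system) A *node* is a pair $(Q,Y)$, where $Q\subset P$ is an interval and $Y$ gives state bounds on $Q$ with $Y(t)\subset X(t)$ for all $t$. For $(t,p)\in I\times Q$ and $z,y\in\mathbb R^{n_x}$, put

$$\begin{aligned}(u,o)(t,p,z,y)&=M_f\big(\{t\}\times Q\times Y(t),\ (t,p,\pi_{Y(t)}(z)),\ (t,p,\pi_{Y(t)}(y))\big),\\ (c_0,C_0)(p)&=M_{x_0}(Q,p,p).\end{aligned}$$

The *auxiliary system* of the node is

$$\dot c=u(t,p,c,C),\qquad \dot C=o(t,p,c,C),\qquad (c,C)(t_0,p)=(c_0,C_0)(p). \tag{3}$$

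This is the system (14)–(16) of [10]. In particular, $(P,X)$ is a node.

### 4.2 State relaxations on nested sequences of intervals

Superscripts will identify the node to which an object belongs.

**Theorem 1** (Scott, Stuber and Barton) *Suppose that Assumption 4 holds, that Assumption 1 holds for $f$ and $x_0$, and that Assumption 2 holds for $f$.*

(a) *For every node, $c_0,C_0,u,o$ are continuous, and $u,o$ are globally Lipschitz in $(z,y)$, uniformly in $(t,p)$. The map $[c_0,C_0]$ relaxes $x_0$ on $Q$. For each $t$, if $[z(\cdot),y(\cdot)]$ relaxes $x(t,\cdot)$ on $Q$, then $p\mapsto[u,o](t,p,z(p),y(p))$ relaxes $f(t,\cdot,x(t,\cdot))$ on $Q$.*

(b) *For every node and every $p\in Q$, system (3) has a unique solution on $I$. The solution is continuous on $I\times Q$, and $[c,C](t,\cdot)$ relaxes $x(t,\cdot)$ on $Q$ for every $t\in I$.*

(c) *Suppose that Assumption 3 holds for $f$ and $x_0$. If two nodes satisfy $Q^2\subset Q^1$ and $Y^2(t)\subset Y^1(t)$ for all $t$, then $c^1\le c^2\le C^2\le C^1$ on $I\times Q^2$.*

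(d) *Let $(Q^\ell,Y^\ell)$, $\ell=1,2,\dots$, and $(Q^*,Y^*)$ be nodes such that $Q^\ell$ decreases to $Q^*$ and $Y^\ell\to Y^*$ uniformly on $I$. Then $(c^\ell,C^\ell)\to(c^*,C^*)$ uniformly on $I\times Q^*$.*

(e) *If $Q=\{p\}$ and $Y(t)=\{x(t,p)\}$ for all $t$, then $c(\cdot,p)=x(\cdot,p)=C(\cdot,p)$.*

*Proof* Fix a sequence of nodes as in (d). This also covers one node or two nested nodes, by taking the sequence to be eventually constant. Give $N=\{1,2,\dots,*\}$ the topology of a convergent sequence with limit $*$. Then

$$\Omega=\{(\ell,t,p):\ \ell\in N,\ t\in I,\ p\in Q^\ell\}$$

is a compact metrizable space, and $(\ell,t)\mapsto(Q^\ell,Y^\ell(t))$ is continuous.

*Step 1: one fixed point.* By Proposition 2, $(c_0^\ell,C_0^\ell)$ and $(u^\ell,o^\ell)$ are jointly continuous in $\ell$ and their arguments. The same proposition, with $V(t)=\{t\}\times P\times X(t)$, shows that $(u^\ell,o^\ell)$ is Lipschitz in $(z,y)$ with a constant $L>0$ independent of $(\ell,t,p)$. On the space of continuous functions $w:\Omega\to\mathbb R^{2n_x}$, define

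$$(Tw)^\ell(t,p)=(c_0^\ell,C_0^\ell)(p)+\int_{t_0}^t(u^\ell,o^\ell)(s,p,w^\ell(s,p))\,ds.$$

This space is complete in the norm $\|w\|=\max_\Omega e^{-2L(t-t_0)}|w^\ell(t,p)|$, and $T$ maps it into itself. Since

$$L\int_{t_0}^te^{2L(s-t_0)}\,ds\le\tfrac12e^{2L(t-t_0)},$$

the map $T$ is a contraction. Its fixed point solves (3) for every $(\ell,p)$, and the same estimate with $(\ell,p)$ fixed gives uniqueness. The fixed point is uniformly continuous on the compact set $N\times I\times Q^*\subset\Omega$, which proves (d).

*Step 2: the right-hand side.* Fix a node and a time $t$, and let $Z=[z,y]$ relax $x(t,\cdot)$ on $Q$. Both $Z(p)$ and $Y(t)$ contain $x(t,p)$, so (1) gives

$$[u,o](t,p,z(p),y(p))=M_f\Big(\{t\}\times Q\times Y(t),\ \{t\}\times\{p\}\times\big(Z(p)\cap Y(t)\big)\Big). \tag{4}$$

As a function of $p$, the last argument relaxes $(t,p,x(t,p))$. By Proposition 1(a), expression (4) therefore relaxes $f(t,\cdot,x(t,\cdot))=\dot x(t,\cdot)$. Likewise, $[c_0,C_0](p)=M_{x_0}(Q,\{p\})$ relaxes $x_0$. Together with Step 1, this proves (a).

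*Step 3: iteration.* Identify pairs $w$ with intervals, and iterate $T$ from $w^\ell(t,p)=Y^\ell(t)$. This starting point relaxes $x(t,\cdot)$ on $Q^\ell$ for all $\ell$ and $t$. If $w$ has this property, then so does $Tw$, by Step 2, since addition and integration preserve inequalities, convexity and concavity. The property passes to the limit of the iterates, which proves (b).

Under the hypotheses of (c), the starting point also satisfies $w^2\subset w^1$ on $I\times Q^2$. If an iterate satisfies this inclusion, then Proposition 1(b) and (4) give the same inclusion for the two integrands. Proposition 1(b) gives it for the initial values as well. Hence the next iterate satisfies it, and so does the limit. This proves (c).

Finally, in case (e), Proposition 1(c) gives $c_0(p)=C_0(p)=x_0(p)$ and $u=o=\dot x(t,p)$ for all $(z,y)$. Integrating proves (e). □

*Remark 2* In the terminology of [10], part (a) says that (3) is a C-system (Theorem 14 there), and part (b) is Corollary 2. Assumption 17 of [10] requires state bounds that are nested, converge uniformly along nested intervals, and are exact on degenerate intervals. These are the conditions on $Y$ in (c), (d) and (e), so those parts give Theorems 15 and 16. Propositions 1(a) and 2 also contain Proposition 3 and Theorem 6 of [10].

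*Remark 3* The hypotheses are used no more widely than in [10]. For parts (a)–(c), only one or two intervals $Q$ occur. For $x_0$ it is then enough that each $e_V$ and $E_V$ be continuous on its fixed interval $V$. Assumption 3 is applied only to subintervals of the operand intervals generated by $P$ and by $\{t\}\times P\times X(t)$.

## 5 Conclusion

The ODE relaxation theorem of Scott, Stuber and Barton has been proved from the definitions, under the original hypotheses and for the original auxiliary system. Formula (2) accounts for validity, convexity and monotonicity of all the McCormick rules at once. One contraction then gives existence, uniqueness and convergence, and its iterates carry the remaining properties to the solution.
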